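# Sharp Convergence Rates for Distance Kernel MMD Flows under Sobolev Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Wasserstein gradient flow of the maximum mean discrepancy (MMD) with negative distance kernel on $\mathbb R$, regularized by the Sobolev term $\frac\lambda2|Q_\mu-Q_\nu|_{H^1}^2$ of quantile functions. Duong, Rux, Stein and Steidl introduced this term and observed numerically that it collects the mass which the plain flow leaves behind. We ask how fast it does so, and whether it ever finishes. We prove exponential convergence to every target $\nu$ with $Q_\nu\in H^1(0,1)$ and identify the exact rate. Over all targets whose support has length at most $L$, the optimal uniform exponent is $\min\{2/L,(4\pi^2\lambda/L^2)^{1/3}\}$, and we determine the slowest targets. Whether the mass outside $\operatorname{supp}\nu$ vanishes in finite time is governed by a cube-root singularity of $\nu$ at the edge of its support, with a sharp constant. In particular, Dirac targets are reached in finite time, while for every target with a bounded density some mass can stay outside forever.

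## 1 Introduction

On the real line, the Wasserstein gradient flow of the MMD with kernel $-|x-y|$ can be described completely by quantile functions [8, 10]. Its long-time behavior is poor. The quantile of level $s$ moves to the right with speed at most $2s$. Hence, if some initial mass lies to the left of the target's support, the $W_2$-distance to the target decays no faster than $t^{-1/2}$, and the $W_\infty$-distance does not tend to zero.

Known exponential rates require a nondegenerate target. For the Coulomb discrepancy on the torus, which in one dimension is the periodic version of this MMD, they hold for bounded densities when the target density is bounded below [2, 5]. On the whole space, Rosenzweig, Slepčev and Wang [12] exclude rates that are uniform in the initial measure. On the line, they also show that the relaxation degenerates at zeros of the target density, and that the support generally does not enter that of the target in finite time. Global exponential decay is available if one leaves the Wasserstein geometry [9].

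Duong, Rux, Stein and Steidl [7] instead penalize the $H^1$-seminorm of the difference of the quantile functions, with a weight $\lambda>0$. Their experiments show that the support then follows the bulk of the mass, which rectifies what they call the "dissipation-of-mass" defect. The rate they prove is $\mathrm{MMD}^2=O(1/t)$, the same order as for $\lambda=0$ [7, Remark 3.9]. The similarly named flow of [13] is a different one, and its exponential estimate contains a residual term.

In this paper, we ask: *how fast does the Sobolev term collect the mass left behind, and is this mass ever gone?* We work under the assumptions of the existence theorem in [7], so targets may have atoms, singular parts and densities with zeros. The answers are as follows.

- Every target is approached exponentially fast in every $W_p$, $1\le p\le\infty$. The exact rate is the ground state energy of $-\lambda\partial_s^2+2/Q_\nu'$ with Neumann boundary conditions, see Theorem 3.4.
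- Uniformly over all targets whose support has length at most $L$, the optimal exponent is
$$\kappa(\lambda,L):=\min\Big\{\frac2L,\ \Big(\frac{4\pi^2\lambda}{L^2}\Big)^{1/3}\Big\},\tag{1}$$
see Theorem 3.7. For $\lambda>2/(\pi^2L)$, the slowest target is the uniform distribution. Below this value, it has an atom at one end of its support, see Proposition 3.5.
- The mass to the left of the target vanishes in finite time if $\lambda Q_\nu'(s)\le\theta s^2$ near $s=0$ for some $\theta<1$. If $\lambda Q_\nu'(s)\ge s^2$ near $s=0$, it never vanishes for flows coming from the left, see Theorem 4.1.

The constant (1) comes from a sharp Nash inequality on the interval, which we obtain by the argument of Carlen and Loss [4]. The main work is to transfer it to the nonlinear flow. The equation is nonsmooth, the monotonicity constraint on quantile functions can be active, and the scale at which linearization becomes accurate depends on the target.

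**Outline of the paper.** Section 2 recalls the regularized flow and provides a comparison inequality. Section 3 treats exponential convergence, first for a fixed target and then in the worst case. Section 4 deals with the mass outside the support of the target and gives examples. Two auxiliary lemmas are proved in the appendix.

## 2 The Regularized Flow

In this section, we fix the notation and derive the basic estimates.

### 2.1 Flows of quantile functions

For $\mu\in\mathcal P_2(\mathbb R)$, let
$$R_\mu^+(x):=\mu((-\infty,x]),\qquad R_\mu^-(x):=\mu((-\infty,x)),\qquad Q_\mu(s):=\min\{x:R_\mu^+(x)\ge s\}.$$
We write $\Lambda$ for the Lebesgue measure on $(0,1)$, $\|\cdot\|_p$ for the $L_p$-norm, $\|\cdot\|:=\|\cdot\|_2$, and $x_\pm:=\max\{\pm x,0\}$. Then $W_p(\mu,\nu)=\|Q_\mu-Q_\nu\|_p$, and
$$W_1(\mu,\nu)=\int_{\mathbb R}|R_\mu^+-R_\nu^+|\,dx,\qquad \mathrm{MMD}^2(\mu,\nu)=\int_{\mathbb R}(R_\mu^+-R_\nu^+)^2\,dx,\tag{2}$$
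where $\mathrm{MMD}^2(\mu,\nu):=-\frac12\iint|x-y|\,d(\mu-\nu)(x)\,d(\mu-\nu)(y)$.

Let $\mathcal C_H$ be the cone of nondecreasing functions in $H^1(0,1)$, which we identify with their continuous representatives on $[0,1]$. We call $\mu$ *admissible* if $Q_\mu\in\mathcal C_H$. Throughout, $\lambda>0$, and the target $\nu$ and the initial measure $\gamma_0$ are admissible. We abbreviate $Q:=Q_\nu$, $R^\pm:=R_\nu^\pm$, $g_0:=Q_{\gamma_0}$ and $[a,b]:=\operatorname{supp}\nu$.

By [8, Lemmas 4.1–4.3], the functional
$$F_\nu(g):=\int_0^1\Big((1-2s)g(s)+\int_0^1|g(s)-Q(\sigma)|\,d\sigma\Big)ds$$
is convex and continuous on $L_2(0,1)$, and $F_\nu(Q_\mu)-F_\nu(Q)=\mathrm{MMD}^2(\mu,\nu)$. Moreover, $\xi\in\partial F_\nu(g)$ if and only if
$$\xi(s)\in2\big[R^-(g(s)),R^+(g(s))\big]-2s\quad\text{for a.e. }s.\tag{3}$$
In particular, $\xi\,(g-Q)\ge0$ a.e. The regularized functional of [7] is
$$\widetilde F_\nu(g):=F_\nu(g)+\frac\lambda2\|g'-Q'\|^2\quad\text{for }g\in\mathcal C_H,\qquad \widetilde F_\nu(g):=\infty\quad\text{otherwise}.$$
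It is minimized by $Q$. The next result combines [7, Theorem 3.4] with [3, Theorems 3.2 and 3.6].

**Theorem 2.1 (Existence of the flow).** *There is a unique solution $g\in H^1_{\rm loc}([0,\infty);L_2(0,1))$ of $\partial_tg\in-\partial\widetilde F_\nu(g)$ with $g(0)=g_0$, and $\gamma_t:=g(t)_\#\Lambda$ is the Wasserstein gradient flow of $\mu\mapsto\widetilde F_\nu(Q_\mu)$. We have $g(t)\in\mathcal C_H$ for all $t$, the function $t\mapsto\widetilde F_\nu(g(t))$ is nonincreasing, and $\|\partial_tg(t)\|\le\|g_0-Q\|/t$ for a.e. $t$.*

We set $u(t):=g(t)-Q$, so that $W_p(\gamma_t,\nu)=\|u(t)\|_p$. Primes denote derivatives in $s$. The reflection $x\mapsto-x$ acts on quantile functions by $g\mapsto-g(1-\cdot)$ and maps flows to flows.

### 2.2 Comparison and dissipation

We do not assume the condition of [7, Proposition 3.6] under which the monotonicity constraint can be dropped. Therefore, we work with a variational inequality.

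**Lemma 2.2.** *For a.e. $t$, there is $\xi\in\partial F_\nu(g(t))$ such that*
$$\langle\partial_tg+\xi,q-g\rangle+\lambda\langle u',q'-g'\rangle\ge0\quad\text{for all }q\in\mathcal C_H.\tag{4}$$
*Let $h\colon[0,\infty)\to L_2(0,1)$ be locally Lipschitz with values in $\mathcal C_H$, and let $z:=\max\{h-g,0\}$ or $z:=\min\{h-g,0\}$. Then, for a.e. $t$,*
$$\frac12\frac d{dt}\|z\|^2\le\langle\partial_th+\xi,z\rangle+\lambda\langle u',z'\rangle.\tag{5}$$

*Proof.* Since $F_\nu$ is continuous, the sum rule gives $\xi\in\partial F_\nu(g)$ such that $-\partial_tg-\xi$ is a subgradient of $\widetilde F_\nu-F_\nu$ at $g$. Testing with $g+\tau(q-g)$ and letting $\tau\downarrow0$ yields (4). The function $g+z$ equals $\max\{g,h\}$ or $\min\{g,h\}$, so it belongs to $\mathcal C_H$. Now (5) follows from $\frac12\frac d{dt}\|z\|^2=\langle\partial_th-\partial_tg,z\rangle$ and (4) with $q=g+z$. ∎

**Lemma 2.3.** *Let $D>0$ with $W_\infty(\gamma_0,\nu)\le D$, and set $\mathcal J:=\lambda\|u'\|^2+\langle\xi,u\rangle$.*

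1. *We have $\|u(t)\|_\infty\le D$ for all $t$. If $u\ge0$ or $u\le0$ holds at $t=0$, it holds for all $t$.*
2. *For a.e. $t$,*
$$\frac12\frac d{dt}\|u\|^2\le-\mathcal J,\qquad\langle\xi,u\rangle\ge\mathrm{MMD}^2(\gamma_t,\nu)\ge\frac{\|u\|_1^2}{b-a+2D},$$
*and the last inequality holds for all $t$.*
3. *For all $t$, we have $\mathrm{MMD}(\gamma_{t+1},\nu)\le\|u(t)\|$ and $\|u(t+1)\|_\infty\le(1+\lambda^{-1/2})\|u(t)\|$.*

*Proof.* 1. For $c\ge0$, take $h=Q-c$ and $z=(h-g)_+$. On $\{z>0\}$, we have $\xi\le0$ and $z'=-u'$, so $\|z\|$ is nonincreasing by (5). Thus the bound $u\ge-c$ is preserved. By reflection, so is $u\le c$.

2. The first inequality is (4) with $q=Q$, and the second is the subgradient inequality for $F_\nu$. The third follows from (2) and the Cauchy–Schwarz inequality, because both measures are supported in $[a-D,b+D]$.

3. The function $E(t):=\mathrm{MMD}^2(\gamma_t,\nu)+\frac\lambda2\|u'(t)\|^2$ is nonincreasing, and $E\le\mathcal J$. Hence $E(t+1)\le\int_t^{t+1}E\le\frac12\|u(t)\|^2$. It remains to use $\|u\|_\infty\le\|u\|+\|u'\|$. ∎

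In the following, $\mathsf d$ denotes any of the distances $\mathrm{MMD}$ and $W_p$, $1\le p\le\infty$. By Lemma 2.3, an exponential rate for $\mathsf d$ follows from an upper bound on $W_2$ and a lower bound on $W_1$.

## 3 Exponential Convergence

We first prove an explicit estimate. Then we compute the exact rate for a fixed target, and finally the optimal rate that is uniform in the target.

### 3.1 An explicit bound for all targets

For $L>0$, set
$$\lambda_*:=\frac2{\pi^2L},\qquad\ell:=\min\{1,(\lambda/\lambda_*)^{1/3}\},\qquad\text{so that}\quad\kappa(\lambda,L)=\frac{2\ell}L\le\frac{\lambda\pi^2}{\ell^2}.$$
We call $v_\theta(s):=(1+\theta\cos(\pi s/\ell))\,1_{[0,\ell]}(s)$ an *optimal profile* if $\theta=1$ in the case $\lambda<\lambda_*$, if $\theta\in[0,1]$ in the case $\lambda=\lambda_*$, and if $\theta=0$ in the case $\lambda>\lambda_*$. The proof of the next lemma is adapted from [4] and given in the appendix.

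**Lemma 3.1 (Nash inequality on the interval).** *For all $v\in H^1(0,1)$,*
$$\lambda\|v'\|^2+\frac2L\|v\|_1^2\ge\kappa(\lambda,L)\|v\|^2.$$
*Equality holds if and only if $|v|$ or $|v(1-\cdot)|$ is a multiple of an optimal profile.*

**Proposition 3.2.** *If $b-a\le L$ and $W_\infty(\gamma_0,\nu)\le D$, then*
$$W_2(\gamma_t,\nu)\le e^{-k_0t}\,W_2(\gamma_0,\nu)\quad\text{for all }t\ge0,\qquad k_0:=\kappa(\lambda,2L+4D).$$
*In particular, $W_\infty(\gamma_t,\nu)\to0$.*

*Proof.* Lemmas 2.3 and 3.1 give
$$\mathcal J\ge\lambda\|u'\|^2+\frac2{2L+4D}\|u\|_1^2\ge k_0\|u\|^2.\tag{6}$$
The claims follow from parts 2 and 3 of Lemma 2.3. ∎

### 3.2 The rate for a fixed target

Define
$$\kappa_\nu:=\inf\Big\{\int_0^1\lambda(v')^2+\frac{2v^2}{Q'}\,ds:\ v\in H^1(0,1),\ \|v\|=1\Big\}\in[0,\infty],\tag{7}$$
where $0/0:=0$ and $c/0:=\infty$ for $c>0$. If $\nu$ has a density $f$, the potential $2/Q'$ equals $2f\circ Q$. If $\kappa_\nu<\infty$, the infimum is attained, by the compact embedding $H^1(0,1)\subset C[0,1]$ and Fatou's lemma.

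To compare (3) with this potential, let $m_\delta(s)$ and $M_\delta(s)$ be the infimum and the supremum of the nonnegative quotients
$$\frac{2(\sigma-s)}r,\qquad0<|r|<\delta,\quad\sigma\in\big[R^-(Q(s)+r),R^+(Q(s)+r)\big].$$
The following lemma is proved in the appendix.

**Lemma 3.3.** *The functions $m_\delta$ and $M_\delta$ are measurable, and $m_\delta\uparrow2/Q'$, $M_\delta\downarrow2/Q'$ a.e. as $\delta\downarrow0$. Let $U,V\subset[0,1]$ be relatively open with $\overline U\subset V$ and $1/Q'\in L_1(V)$. Then $M_\delta\in L_1(U)$ for small $\delta$.*

**Theorem 3.4 (Exact rate).** *For all admissible $\nu$ and $\gamma_0$,*
$$\limsup_{t\to\infty}\frac1t\log\mathsf d(\gamma_t,\nu)\le-\kappa_\nu.$$
*If $g_0-Q$ has no zero in $[0,1]$, then the limit exists and equals $-\kappa_\nu$.*

The second statement covers all nontrivial translates of $\nu$, and all initial measures whose support is disjoint from that of $\nu$.

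*Proof.* **Step 1: Upper bound.** Let $k_\delta$ be the infimum (7) with $2/Q'$ replaced by $m_\delta$. For large $t$, Proposition 3.2 gives $\|u\|_\infty<\delta$. Then $\xi u\ge m_\delta u^2$, so $\mathcal J\ge k_\delta\|u\|^2$ and $\|u(t)\|=O(e^{-k_\delta t})$.

As $\delta\downarrow0$, the numbers $k_\delta$ increase to some $k_*$. If $k_*<\infty$, normalized minimizers for $k_\delta$ are bounded in $H^1(0,1)$. A subsequence converges weakly and uniformly to some $v$ with $\|v\|=1$. Lemma 3.3 and Fatou's lemma show that the integral in (7) is at most $k_*$ for this $v$. Thus $k_*\ge\kappa_\nu$ in all cases, which proves the upper bound.

**Step 2: A linear auxiliary problem.** For the lower bound, we may assume $\kappa_\nu<\infty$ and, by reflection, $u(0)>0$ on $[0,1]$. Fix $k>\kappa_\nu$ and a minimizer $v\ge0$ of (7). For small $\eta>0$, the Rayleigh quotient of $(v-\eta)_+$ is less than $k$. Lemma 3.3 applies to $U:=\{v>\eta\}$ and $V:=\{v>\eta/2\}$. Hence, for small $\delta$, the form
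$$\mathfrak a(\phi,z):=\int_U\lambda\phi'z'+M_\delta\phi z\,ds\quad\text{on}\quad H:=\{\phi\in H^1(0,1):\phi=0\text{ outside }U\}$$
is continuous. Its spectrum with respect to $L_2$ is discrete, since $H$ embeds compactly. By dominated convergence, we can fix $\delta$ so small that its first eigenvalue satisfies $k_1<k$. Let $\phi_1\ge0$ be a first eigenfunction.

After decreasing $k$ slightly, we may assume that $k>k_1$ is not an eigenvalue. By the Fredholm alternative, there is $\phi\in H$ with
$$\mathfrak a(\phi,z)-k\langle\phi,z\rangle=-\int_0^1z\,ds\quad\text{for all }z\in H.\tag{8}$$
Taking $z=\phi_1$ shows $\langle\phi,\phi_1\rangle>0$. This is the sign mechanism behind the anti-maximum principle [6].

**Step 3: A monotone subsolution.** The function $Q+\varepsilon\phi$ need not be nondecreasing for any $\varepsilon>0$, so we correct it. With $\varepsilon(t):=\varepsilon_0e^{-kt}$, set
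$$h:=Q+\varepsilon\phi-\rho,\qquad\rho(t,s):=\int_s^1\big(Q'+\varepsilon(t)\phi'\big)_-\,d\sigma.$$
Then $h'=(Q'+\varepsilon\phi')_+$, so $h(t)\in\mathcal C_H$. Let
$$\omega(\varepsilon):=\int_{\{Q'<\varepsilon|\phi'|\}}|\phi'|\,ds.$$
Since $Q'>0$ a.e. on $U$ and $\phi'=0$ a.e. outside $U$, we have $\omega(\varepsilon)\to0$ as $\varepsilon\downarrow0$. The integrand of $\rho$ vanishes outside $\{Q'<\varepsilon|\phi'|\}$ and is $|\phi'|$-Lipschitz in $\varepsilon$. Therefore, $\rho$ is Lipschitz in $t$, and
$$0\le\rho\le\varepsilon\,\omega(\varepsilon),\qquad|\partial_t\rho|\le k\varepsilon\,\omega(\varepsilon_0).$$
Choose $\varepsilon_0$ with $k\omega(\varepsilon_0)\le1$ and $\varepsilon_0\|\phi\|_\infty<\min\{\delta,\min u(0)\}$. Then $h(0)\le g_0$ and $\partial_th\le\varepsilon(1-k\phi)$.

Let $z:=(h-g)_+$. On $\{z>0\}$, Lemma 2.3 gives $0\le u<\varepsilon\phi<\delta$. Consequently, $z\in H$, and on this set
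$$\xi\le2\big(R^+(Q+\varepsilon\phi)-s\big)\le M_\delta\,\varepsilon\phi.$$
With $y:=Q'+\varepsilon\phi'$, we also have there
$$(u'-\varepsilon\phi')z'=(g'-y)(y_+-g')\le0,$$
because $g'\ge0$. Inserting these estimates into (5) and using (8), we obtain
$$\frac12\frac d{dt}\|z\|^2\le\varepsilon\Big(\int_0^1z\,ds-k\langle\phi,z\rangle+\mathfrak a(\phi,z)\Big)=0.$$
Thus $z\equiv0$, and so $u\ge\varepsilon(\phi-\omega(\varepsilon))$. For large $t$, it follows that
$$\|\phi_1\|_\infty\|u(t)\|_1\ge\langle u(t),\phi_1\rangle\ge\tfrac12\varepsilon_0\langle\phi,\phi_1\rangle e^{-kt}.$$
Letting $k\downarrow\kappa_\nu$ finishes the proof. ∎

### 3.3 The rate in the worst case

We now minimize $\kappa_\nu$ over the target. This is an eigenvalue problem with an integral constraint on a power of the potential. Eliminating the potential by Hölder's inequality, as we do below, is a known device for such problems, see Vladimirov and Karulina [14].

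**Proposition 3.5 (Slowest targets).** *If $b-a\le L$, then $\kappa_\nu\ge\kappa(\lambda,L)$. Up to reflection, equality holds exactly for $Q'=(L/\ell)v_\theta$ with an optimal profile $v_\theta$. For $\lambda>\lambda_*$, this is the uniform distribution on an interval of length $L$. For $\lambda<\lambda_*$, it is the measure with*
$$Q(s)=a+L\Big(\frac s\ell+\frac1\pi\sin\frac{\pi s}\ell\Big)\quad\text{for }s\le\ell,\qquad Q(s)=a+L\quad\text{for }s\ge\ell,$$
*which has an atom of mass $1-\ell$ at $a+L$.*

*Proof.* Assume $\kappa_\nu<\infty$, and let $v$ be a minimizer of (7). Since $\int Q'=b-a$, the Cauchy–Schwarz inequality gives $\|v\|_1^2\le L\int v^2/Q'$. Equality holds if and only if $b-a=L$ and $Q'$ is a multiple of $|v|$. Lemma 3.1 now yields the bound and the necessary form of $Q'$. Conversely, for these targets, $v_\theta$ has Rayleigh quotient $\kappa(\lambda,L)$. ∎

This does not yet give a uniform estimate, because the time after which Step 1 above applies depends on $\nu$. To remove the dependence, we bound the dissipation by the mass of close pairs,
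$$P_\mu(r):=(\mu\otimes\mu)\{(x,y):|x-y|<r\}.$$
For a probability measure on $[0,1]$, the sharp rate would require $P_\mu(r)\ge(2-o(1))r$. This fails by a factor of two for equal atoms at spacing $r$. However, it can fail only at a bounded number of scales, as an energy increment argument shows.

**Lemma 3.6.** *For every $\eta\in(0,1)$, there is $N\in\mathbb N$ with the following property. If $\mu$ is a measure of mass $m$ on a closed interval of length $l>0$, then*
$$P_\mu(r)\ge2(1-\eta)\frac{m^2r}l$$
*for all $r\in(0,l]$ outside at most $N$ intervals of the form $(x,2x]$.*

*Proof.* By scaling, let $\mu$ be a probability measure on $[0,1]$. Let $f_n$ be its histogram density on the dyadic partition into $2^n$ cells, and set $S_n:=\|f_n\|^2$. By orthogonality of martingale differences, $S_0=1$ and $\|f_p-f_q\|^2=S_p-S_q$ for $p\ge q$. Let $n_*\le\infty$ be the first index with $S_{n_*}\ge4$.

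Let $r\in(2^{-n-1},2^{-n}]$ with $n\ge0$. Counting only pairs in a common cell of generation $n+1$ gives
$$P_\mu(r)\ge2^{-n-1}S_{n+1}\ge\tfrac12rS_{n+1}.$$
This proves the claim for $n\ge n_*$.

Fix $j\in\mathbb N$ with $9\cdot2^{-j}\le\eta$. The differences $S_{n+j}-S_{n-j}$ with $j\le n<n_*-j$ sum to at most $6j$. Hence all but at most $N:=2j+6j4^j$ indices $n<n_*$ satisfy
$$n\ge j,\qquad S_{n+j}<4,\qquad\|f_{n+j}-f_{n-j}\|\le2^{-j}.$$
For such an index, set
$$\rho:=r-2^{1-n-j}\ge(1-4\cdot2^{-j})r,\qquad B(f):=\iint_{|x-y|<\rho}f(x)f(y)\,dx\,dy.$$
If two cells of generation $n+j$ contain points at distance less than $\rho$, then all their points are at distance less than $r$. Thus $P_\mu(r)\ge B(f_{n+j})$. By Young's convolution inequality,
$$|B(f_{n+j})-B(f_{n-j})|\le2\rho\,\|f_{n+j}-f_{n-j}\|\,\|f_{n+j}+f_{n-j}\|\le2\rho\cdot4\cdot2^{-j}.$$
Counting only pairs in a common cell of generation $n-j$ gives
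$$B(f_{n-j})\ge(2\rho-2^{n-j}\rho^2)S_{n-j}\ge2\rho(1-2^{-j}).$$
Altogether, $P_\mu(r)\ge2\rho(1-5\cdot2^{-j})\ge2r(1-\eta)$. ∎

With this lemma, we can prove the main result.

**Theorem 3.7 (Optimal uniform rate).** *Let $\lambda,L,D>0$, and let $\mathcal A$ be the set of admissible pairs $(\gamma_0,\nu)$ with $\operatorname{diam}\operatorname{supp}\nu\le L$ and $W_\infty(\gamma_0,\nu)\le D$. For every $0<k<\kappa(\lambda,L)$, there is $C=C(\lambda,L,D,k)$ such that*
$$W_2(\gamma_t,\nu)\le Ce^{-kt}\,W_2(\gamma_0,\nu)\quad\text{for all }t\ge0\text{ and }(\gamma_0,\nu)\in\mathcal A.\tag{9}$$
*Moreover,*
$$\lim_{t\to\infty}\frac1t\log\sup_{(\gamma_0,\nu)\in\mathcal A}\mathsf d(\gamma_t,\nu)=-\min\Big\{\frac2L,\ \Big(\frac{4\pi^2\lambda}{L^2}\Big)^{1/3}\Big\}.\tag{10}$$

*Proof.* Set $M:=1+\sqrt{k/\lambda}$. Choose $\eta\in(0,1)$ and then $n\in\mathbb N$ such that
$$\kappa(\lambda,L')-\frac{4M}{nL'}\ge k,\qquad L':=\frac{L+\eta}{1-\eta}.\tag{11}$$
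These choices do not depend on $(\gamma_0,\nu)$.

**Step 1: Exceptional distances.** For $i=1,\dots,n$, let $I_i:=[\frac{i-1}n,\frac in]$ and $\nu_i:=Q_\#(\Lambda|_{I_i})$. The measure $\nu_i$ has mass $1/n$ and is supported in an interval of length $l_i:=\eta/n+\int_{I_i}Q'$. Note that $\sum_il_i\le L+\eta$. By Lemma 3.6, there is a union $X$ of at most $nN$ intervals $(x,2x]$ such that
$$P_{\nu_i}(c)\ge\frac{2(1-\eta)c}{n^2l_i}\quad\text{for all }i\text{ and all }c\in(0,\eta/n]\setminus X.\tag{12}$$
Let $Y$ be the set of all $r\in(0,D]$ for which $[r/n,\sqrt n\,r]$ is not contained in $(0,\eta/n]\setminus X$. Then
$$\int_Y\frac{dr}r\le\big(\log(n^{3/2}D/\eta)\big)_++nN\log(2n^{3/2})=:K.\tag{13}$$
The set $Y$ depends on $\nu$, but $K$ does not.

**Step 2: Dissipation at all other distances.** Consider a time at which (4) holds and $r:=\|u\|\in(0,D]\setminus Y$. We claim that $\mathcal J\ge kr^2$. Since $\xi u\ge0$, we may assume $\lambda\|u'\|^2\le kr^2$.

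Set $c_i:=\min_{I_i}|u|\le\sqrt n\,r$ and $\mathcal I:=\{i:c_i\ge r/n\}$. Summing the inequalities $\int_{I_i}|u|\le\frac1n\big(c_i+\int_{I_i}|u'|\big)$ gives
$$\frac1n\sum_{i\in\mathcal I}c_i\ge\|u\|_1-\frac{Mr}n.\tag{14}$$
For $i\in\mathcal I$, the function $u$ has constant sign on $I_i$. If $u\ge c_i$ there, then (3) gives, for a.e. $s\in I_i$,
$$\xi(s)\ge2\big(R^-(Q(s)+c_i)-s\big)=2\Lambda\{\sigma>s:Q(\sigma)<Q(s)+c_i\}.$$
If $u\le-c_i$, then likewise $-\xi(s)\ge2\Lambda\{\sigma<s:Q(\sigma)>Q(s)-c_i\}$. In both cases, restricting $\sigma$ to $I_i$ and integrating in $s$ yields $\int_{I_i}|\xi|\ge P_{\nu_i}(c_i)$.

Since $r\notin Y$, we can apply (12) with $c=c_i$. Using the Cauchy–Schwarz inequality, (14) and $\|u\|_1\le r$, we get
$$\langle\xi,u\rangle\ge2(1-\eta)\sum_{i\in\mathcal I}\frac{c_i^2}{n^2l_i}\ge\frac2{L'}\Big(\frac1n\sum_{i\in\mathcal I}c_i\Big)^2\ge\frac2{L'}\|u\|_1^2-\frac{4M}{nL'}r^2.$$
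The claim follows from Lemma 3.1 and (11).

**Step 3: Integration in time.** As long as $r(t):=\|u(t)\|$ is positive, $-\log r$ is locally absolutely continuous. By (6), its derivative is at least $k_0$ a.e. Hence, by (13), $r(t)$ spends a total time of at most $K/k_0$ in $Y$. At almost all other times, the derivative is at least $k$ by Step 2. This proves (9) with $C=e^{kK/k_0}$.

Together with Lemma 2.3, estimate (9) gives the upper bound in (10). For the lower bound, apply Theorem 3.4 to a slowest target from Proposition 3.5 and $g_0=Q+D$. ∎

**Remark 3.8 (Choice of $\lambda$).** The worst-case exponent grows like $\lambda^{1/3}$ up to $\lambda_*=2/(\pi^2L)$ and is constant afterwards. Thus $\lambda_*$ is the smallest weight that achieves the best guarantee, and it depends only on $L$. We do not know whether (9) also holds at the endpoint $k=\kappa(\lambda,L)$.

## 4 Mass Outside the Support of the Target

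In this section, we study the mass to the left of the target,
$$\beta(t):=\gamma_t((-\infty,a))=\Lambda\{g(t)<a\}.$$
The corresponding statements for the right-hand side follow by reflection.

### 4.1 A cube-root threshold

The critical behavior is $\lambda Q'(s)=s^2$ near $s=0$, that is, $R^+(x)=(3\lambda(x-a))^{1/3}$ near $x=a$. For the first part of the next theorem, we use the energy method known from extinction problems with degenerate absorption, see, e.g., [1].

**Theorem 4.1.** *Let $s_0\in(0,1]$.*

1. *Assume that $\lambda Q'(s)\le\theta s^2$ a.e. on $(0,s_0)$ for some $\theta\in[0,1)$. Then, for every admissible $\gamma_0$, there is $T<\infty$ such that $\beta(t)=0$ for all $t\ge T$.*
2. *Assume that $\lambda Q'(s)\ge s^2$ a.e. on $(0,s_0)$. If $g_0\le Q$ and $\beta(0)>0$, then $\beta(t)>0$ for all $t\ge0$.*

*Proof of part 1.* Since $Q'=0$ on $(0,\nu(\{a\}))$, we may assume $s_0\ge\nu(\{a\})$. By (3), we have $\xi=-2s$ on $(0,\beta)$.

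We first show that eventually $\beta\le s_0$. Suppose that (4) holds at time $t$ and that $\beta>s_0$. Then $Q(\beta)>a\ge g(\beta)$, so $c:=-u(\beta)>0$. Set $\chi:=c$ on $[0,\beta]$ and $\chi:=\min\{c,u_-\}$ on $[\beta,1]$. On the latter interval, $g+\chi=\min\{g+c,\max\{g,Q\}\}$, so $g+\chi\in\mathcal C_H$. Moreover, $u'\chi'\le0$, and $\xi\chi\le0$ on $(\beta,1)$. Thus (4) gives $\beta^2\le\|\partial_tg\|$. By Theorem 2.1, we conclude that $\beta(t)\le s_0$ for a.e. $t\ge\|u(0)\|/s_0^2$.

For these times, apply (5) with $h\equiv a$ and the nonincreasing function $z:=(a-g)_+$. Set
$$y:=\|z\|^2,\qquad A:=\int_0^12sz\,ds,\qquad \mathcal E:=\lambda\|z'\|^2+A.$$
On $\{z>0\}$, we have $u'=-z'-Q'$. Integration by parts gives $\int s^2|z'|\le A$. Hence
$$\tfrac12\dot y\le-A-\lambda\|z'\|^2+\lambda\int_0^1Q'|z'|\,ds\le-(1-\theta)\mathcal E.\tag{15}$$

For $\sigma\in(0,1]$, monotonicity gives $z(\sigma)\le A/\sigma^2$. We use $z(s)^2\le2z(\sigma)^2+2(\sigma-s)\|z'\|^2$ for $s\le\sigma$, and $z(s)^2\le z(\sigma)\,sz(s)/\sigma$ for $s\ge\sigma$. This yields
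$$y\le\sigma^2\|z'\|^2+3A^2\sigma^{-3}.$$
For $y>0$, the choice $\sigma=\min\{1,(\lambda\mathcal E)^{1/5}\}$ gives $y\le4\max\{\mathcal E^2,\lambda^{-3/5}\mathcal E^{7/5}\}$. Therefore,
$$1/\mathcal E\le\max\{2y^{-1/2},\ 3\lambda^{-3/7}y^{-5/7}\}.\tag{16}$$
The right-hand side is integrable at $y=0$. By (15), $y$ reaches zero in finite time and stays there. ∎

*Proof of part 2.* We construct an upper barrier $h$ with $h(t,0)<a$ for all $t$. Choose $\rho>0$ such that $2\rho\le s_0$ and $u(0)<0$ on $[0,2\rho]$. For $0<\alpha_0\le\rho/4$ and $\varepsilon_0>0$, let
$$\varphi(x):=\Big(1-\frac{x^2}{\rho^2}\Big)_+^2,\qquad\alpha(t):=\alpha_0e^{-Kt},\qquad K:=\frac{41\lambda}{\rho^2},$$
and let $\varepsilon(t)>0$ solve $\dot\varepsilon=-\lambda(\pi/2\alpha)^2\varepsilon$ with $\varepsilon(0)=\varepsilon_0$. Define
$$\begin{aligned}y&:=0,&G&:=-\varepsilon\cos\frac{\pi s}{2\alpha}&&\text{for }s\le\alpha,\\ y&:=s-\alpha\varphi(s-\alpha),\quad&G&:=\frac{y^3}{3\lambda}&&\text{for }s\ge\alpha,\end{aligned}$$
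and set $w:=s^3/(3\lambda)-G$ and $h:=Q-w$.

We have $0\le y\le s$, $G'\ge0$ and $0\le w\le\varepsilon+\alpha/\lambda$, and $w=0$ for $s\ge\alpha+\rho$. By the assumption on $Q'$, it follows that $h(t)\in\mathcal C_H$. For small $\alpha_0$ and $\varepsilon_0$, we also have $g_0\le h(0)$.

We claim that, for a.e. $s$,
$$\partial_tG-\lambda G''+2y\ge0.\tag{17}$$
For $s<\alpha$, this holds because $\dot\alpha<0$ implies $\partial_tG\ge-\dot\varepsilon\cos(\pi s/2\alpha)=\lambda G''$. For $s>\alpha+\rho$, the left-hand side is zero.

In the remaining range, set $x:=s-\alpha\in(0,\rho)$ and $q:=1-x^2/\rho^2$. Then $\varphi'=-4xq/\rho^2$, $\varphi''=(8-12q)/\rho^2$ and $\alpha|\varphi'|\le1$. Consequently,
$$y\ge x,\qquad\partial_ty\ge K\alpha\varphi,\qquad y''=-\alpha\varphi'',\qquad0\le(y')^2-1\le3\alpha|\varphi'|.$$
The left-hand side of (17) therefore equals
$$y^2\Big(\frac{\partial_ty}\lambda-y''-2\frac{(y')^2-1}y\Big)\ge\alpha y^2\Big(\frac K\lambda\varphi+\varphi''+\frac{6\varphi'}x\Big)=\frac{\alpha y^2}{\rho^2}(41q^2-36q+8).$$
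This is nonnegative since $36^2<4\cdot41\cdot8$, which proves (17).

Now let $z:=\min\{h-g,0\}$. On $\{z<0\}$, we have $h<g\le Q$ by Lemma 2.3, so $s<2\rho$. We claim that $\xi\ge2y-2s$ on this set. For $s\le\alpha$, this is clear from (3). For $s>\alpha$, the assumption on $Q'$ gives $Q(s)-Q(y)\ge w$. Thus $g>h\ge Q(y)$, and so $R^-(g)\ge y$.

Furthermore, $u'z'=-w'z'-(z')^2\le-w'z'$. The function $w'$ vanishes at $0$ and $1$, and it is Lipschitz except for an upward jump at $\alpha$. Since $z\le0$, integration by parts gives $-\lambda\langle w',z'\rangle\le\langle2s-\lambda G'',z\rangle$, where $G''$ is taken pointwise. By (5) and (17),
$$\frac12\frac d{dt}\|z\|^2\le\langle\partial_tG-\lambda G''+2y,z\rangle\le0.$$
Hence $g\le h$, and in particular $g(t,0)\le a-\varepsilon(t)$. As $g(t)$ is continuous, $\beta(t)>0$. ∎

### 4.2 Examples

The first two examples are among those computed numerically in [7].

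**Example 4.2 (Dirac target).** Let $\nu=\delta_a$ and $D:=W_\infty(\gamma_0,\nu)>0$. Then
$$\gamma_t=\nu\quad\text{for all }t\ge2D+6\,(D^2/\lambda)^{1/3}.$$
Indeed, (15) holds for a.e. $t>0$ with $\theta=0$. Since $0\le z\le D$, we have $\mathcal E\ge A\ge\|z\|_1^2/D\ge y^2/D^3$ in addition to (16). With $y_1:=D^{7/3}\lambda^{1/3}$, the time until $y$ vanishes is thus at most
$$\frac12\Big(\int_0^{D^2}\frac{2\,dy}{y^{1/2}}+\int_0^{y_1}\frac{3\,dy}{\lambda^{3/7}y^{5/7}}+\int_{y_1}^\infty\frac{D^3\,dy}{y^2}\Big)\le2D+6\,(D^2/\lambda)^{1/3}.$$
By reflection, the same bound holds for the mass to the right of $a$. In particular, the free boundary of the Stefan problem in [7, Example 3.7] reaches $s=0$ in finite time.

**Example 4.3 (Uniform target).** Let $\nu$ be uniform on $[0,L]$, and let $\gamma_0$ be supported in $(-\infty,0)$. The potential in (7) is constant, so the exact rate is $2/L$ for every $\lambda>0$. For $\lambda=0$, in contrast, the $W_\infty$-distance does not tend to zero. Nevertheless, Theorem 4.1 shows that $\gamma_t((-\infty,0))>0$ for all $t$ and all $\lambda$. The same holds for every admissible target on $[0,L]$ with a bounded density.

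**Example 4.4 (Power laws).** Let $R^+(x)=x^\tau$ on $[0,1]$ with $0<\tau<2$, and let $\gamma_0=\delta_{-1}$. Then $\lambda Q'(s)/s^2=(\lambda/\tau)s^{1/\tau-3}$. By Theorem 4.1, the support of $\gamma_t$ enters $[0,1]$ in finite time if and only if
$$\tau<\tfrac13,\qquad\text{or}\qquad\tau=\tfrac13\ \text{ and }\ \lambda<\tfrac13.$$
For the critical target, a weak regularization therefore removes the outside mass in finite time, whereas a strong one does not.

## References

[1] Y. Belaud and A. Shishkov. Long-time extinction of solutions of some semilinear parabolic equations. arXiv:0805.2314.

[2] S. Boufadène and F.-X. Vialard. On the global convergence of Wasserstein gradient flow of the Coulomb discrepancy. *SIAM J. Math. Anal.*, 2025.

[3] H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland, 1973.

[4] E. A. Carlen and M. Loss. Sharp constant in Nash's inequality. *Int. Math. Res. Not.*, 1993(7):213–215.

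[5] L. Chizat, M. Colombo, R. Colombo and X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977.

[6] P. Clément and L. A. Peletier. An anti-maximum principle for second-order elliptic operators. *J. Differential Equations*, 31:218–229, 1979.

[7] R. Duong, N. Rux, V. Stein and G. Steidl. Wasserstein gradient flows of MMD functionals with distance kernels under Sobolev regularization. arXiv:2411.09848.

[8] R. Duong, V. Stein, R. Beinert, J. Hertrich and G. Steidl. Wasserstein gradient flows of MMD functionals with distance kernel and Cauchy problems on quantile functions. arXiv:2408.07498.

[9] E. Gladin, P. Dvurechensky, A. Mielke and J.-J. Zhu. Interaction-force transport gradient flows. arXiv:2405.17075.

[10] J. Hertrich, R. Beinert, M. Gräf and G. Steidl. Wasserstein gradient flows of the discrepancy with distance kernel on the line. In *Scale Space and Variational Methods in Computer Vision*, Springer, 2023.

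[11] B. Kawohl. *Rearrangements and Convexity of Level Sets in PDE.* Lecture Notes in Mathematics 1150, Springer, 1985.

[12] M. Rosenzweig, D. Slepčev and L. Wang. Wasserstein gradient flows of maximum mean discrepancy with energy kernels. arXiv:2608.01182.

[13] C. Tian, B. K. Sriperumbudur, A. Gretton and Z. Chen. Sobolev regularized MMD gradient flow. arXiv:2605.11884.

[14] A. A. Vladimirov and E. S. Karulina. On a lower a priori estimate of minimal eigenvalue of one Sturm–Liouville problem with second-type boundary conditions. arXiv:1412.7986.

## A Appendix

### A.1 Proof of Lemma 3.1

Let $w$ be the nonincreasing rearrangement of $|v|$ on $(0,1)$. It has the same $L_1$- and $L_2$-norms as $v$, and $\|w'\|\le\|v'\|$, see [11]. Set $A:=\int_0^\ell w$ and $B:=\int_\ell^1w$. The Poincaré–Wirtinger inequality and monotonicity give
$$\int_0^\ell w^2\le\frac{\ell^2}{\pi^2}\int_0^\ell(w')^2+\frac{A^2}\ell,\qquad\int_\ell^1w^2\le w(\ell)B\le\frac{AB}\ell.$$
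Since $\kappa:=\kappa(\lambda,L)=2\ell/L\le\lambda\pi^2/\ell^2$, we obtain
$$\kappa\|w\|^2\le\frac{\kappa\ell^2}{\pi^2}\|w'\|^2+\frac2LA(A+B)\le\lambda\|v'\|^2+\frac2L\|v\|_1^2.$$

Optimal profiles give equality in each step. Conversely, suppose that equality holds and $v\ne0$. Then $B=0$, and $w=c(1+\theta\cos(\pi s/\ell))$ on $[0,\ell]$ with $\theta\in[0,1]$. If $\lambda>\lambda_*$, then $\kappa\ell^2/\pi^2<\lambda$ forces $\theta=0$. If $\lambda<\lambda_*$, then $\ell<1$, and continuity at $\ell$ forces $\theta=1$.

It remains to show that $|v|$ is monotone. Otherwise, it takes all values of some interval $(y_1,y_2)$ on each of two disjoint intervals. Let $Z:=\{y_1<|v|<y_2\}$. By the Cauchy–Schwarz inequality,
$$\int_Z(v')^2\ge\frac{4(y_2-y_1)^2}{\Lambda(Z)}.$$
Between its extreme values, $w$ has a continuous nonzero derivative. Hence, after shrinking $(y_1,y_2)$, the corresponding integral for $w$ is at most $2(y_2-y_1)^2/\Lambda(Z)$. Applying the rearrangement inequality to $\min\{|v|,y_1\}$ and $\max\{|v|,y_2\}$ then gives $\|w'\|<\|v'\|$, a contradiction. ∎

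### A.2 Proof of Lemma 3.3

Since $R^\pm$ are the one-sided limits of the monotone function $R^+$, it suffices to take rational $r$ and $\sigma=R^+(Q(s)+r)$ in the definitions. This proves measurability. Monotonicity in $\delta$ is clear.

Let $Q$ be differentiable at $s\in(0,1)$, let $0\ne r_n\to0$, and let $\sigma_n\in[R^-(Q(s)+r_n),R^+(Q(s)+r_n)]$. We must show that $(\sigma_n-s)/r_n\to1/Q'(s)$. Passing to a subsequence, we may assume $\sigma_n\to\sigma$. If $\sigma=s$, then continuity of $Q$ gives $Q(\sigma_n)=Q(s)+r_n$ for large $n$, and the claim follows from differentiability. If $\sigma\ne s$, then $Q$ is constant between $s$ and $\sigma$. In this case $Q'(s)=0$, and the quotients tend to $\infty$.

For the last assertion, note that $Q'>0$ a.e. on $V$. Hence $Q(\sigma)\ne Q(s)$ whenever $s\in V$ and $\sigma\ne s$. By the change of variables formula, $Q_\#(\Lambda|_V)$ has a density $f$ with
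$$\int_{\mathbb R}f^2\,dx=\int_V\frac{ds}{Q'}<\infty.$$
By compactness, there is $\delta_0>0$ such that $|Q(\sigma)-Q(s)|\ge\delta_0$ for all $s\in\overline U$ and $\sigma\in[0,1]\setminus V$. Thus $\nu$ coincides with $f\,dx$ within distance less than $\delta_0$ of $Q(U)$.

Let $f^*$ be the centered Hardy–Littlewood maximal function of $f$. In the definition of $M_\delta$, we have $|\sigma-s|\le\nu([Q(s)-|r|,Q(s)+|r|])$. Therefore, $M_\delta\le4f^*\circ Q$ on $U$ for $\delta\le\delta_0$, and
$$\int_UM_\delta\,ds\le4\int_{\mathbb R}f^*f\,dx<\infty,$$
because the maximal operator is bounded on $L_2(\mathbb R)$. ∎
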